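\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}

\title{Social optimum and price of anarchy in general congested transit networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assessing a congested transit system requires knowing the passenger assignment that minimises total travel time. Orlando, Degano and Lotito characterised this social optimum for two nodes joined by parallel lines, under a strict concavity assumption, and left general networks open. We extend their characterisation to networks with transfers, walking links and frequencies that depend on the on-board load. Our conditions are necessary for any number of destinations and without concavity. They are also sufficient for one destination under a convexity condition, which we verify for the frequencies of Cepeda, Cominetti and Florian. With two destinations, or without convexity, recognising an optimum is coNP-hard. When each frequency depends only on the flow of its line, we also determine the worst-case price of anarchy exactly. For polynomial headways of degree $\beta$, it equals $m^\beta$ if the number of destinations, or of lines per stop, is at most $m\ge2$.
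\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Social optimum; Transit assignment; Common lines; Price of anarchy; Computational complexity}

\section{Introduction}

A passenger who boards a crowded bus lengthens the wait of others, both at that stop and further along the route. Frequency-based assignment models describe this effect by letting the effective frequency of a line fall as its vehicles fill up. They originate in the common-lines problem of Chriqui and Robillard \cite{CR}, where a passenger picks a set of lines, called a \textit{strategy}, and boards whichever comes first. Spiess and Florian \cite{SF} developed this idea for networks with fixed frequencies. Cominetti and Correa \cite{CC} allowed flow-dependent frequencies and proved that equilibria exist in general networks. These equilibria were then characterised through arc flows by Cepeda, Cominetti and Florian \cite{CCF}, and through a variational inequality by Codina \cite{Codina}.

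A Wardrop equilibrium predicts what selfish passengers do. A planner also needs the social optimum, which minimises total travel time. Orlando, Degano and Lotito \cite{ODL} studied it for one origin and one destination joined by parallel lines. Their main result, \cite[Theorem 3.3]{ODL}, gives a threshold on the in-vehicle time: slower lines stay empty, and faster lines are loaded up to a common waiting cost. It assumes that certain functions $w_a$, obtained from the frequencies, are $C^2$ and strictly concave. They leave networks with intermediate boarding, alighting and transfers for future work.

The price of anarchy is the ratio of the equilibrium cost to the optimal cost. In road networks its worst value depends only on the class of delay functions, whatever the topology and the number of destinations (\cite{RT,Rough,CSS}). With several vehicle types, the bounds of Lazar, Coogan and Pedarsani \cite{LCP} also involve the asymmetry between types. In schedule-based transit with hard capacities, even the best equilibrium can be arbitrarily inefficient (\cite{HJMS}). For common lines, \cite{ODL} evaluates the ratio in two examples, and we know of no general bound.

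Our objective is to characterise the social optimum in general transit networks. We show that every optimum obeys a threshold rule at each node, with thresholds given by a dynamic programming equation. This needs no concavity and allows any number of destinations. For one destination and convex costs, the rule is also sufficient. Theorem 3.3 of \cite{ODL} is the two-node case, and the convexity condition covers the load-dependent frequencies of \cite{CCF}. We then show that sufficiency fails if either restriction is dropped, and that no efficiently verifiable characterisation can replace it unless $\mathrm{NP}=\mathrm{coNP}$. Finally, for any class of frequencies that depend on their own line's flow, we find the exact worst-case price of anarchy. For one destination it equals the road traffic value. For several destinations it can be much larger, although all passengers contribute equally to congestion.

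Section \ref{sec:model} describes the model, and Section \ref{sec:SO} proves the characterisation. Section \ref{sec:hard} establishes its limits, and Section \ref{sec:poa} treats the price of anarchy. Section \ref{sec:ex} works through two examples. The appendices contain the calculations for specific frequency functions.

\section{The common-lines problem in a general network}\label{sec:model}

We follow the network model of \cite{CC,CCF}. Let $(N,A)$ be a finite directed graph without loops, possibly with parallel arcs. Arc $a$ goes from $i(a)$ to $j(a)$, and $A_i$ is the set of arcs leaving $i$. Each node is a \textit{stop} or a \textit{junction}. The arcs leaving stops are called \textit{lines} and form the set $L$. The arcs leaving junctions involve no waiting, and represent walking, alighting or staying on board. A place where one may either walk or wait is modelled by a junction followed by a stop.

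Let $D\subseteq N$ be the set of destinations. For $d\in D$, let $N^d$ be the set of nodes other than $d$ from which $d$ can be reached. Each $i\in N^d$ has a demand $x_i^d\ge0$. Let $A_i^d$ consist of the arcs in $A_i$ with head in $N^d\cup\{d\}$, and put $A^d=\bigcup_{i\in N^d}A_i^d$. We denote by $P$ the polyhedron of vectors $\bv=(v_a^d)\ge0$ with $v_a^d=0$ for $a\notin A^d$ and
\begin{equation}\label{eq:cons}
\sum_{a\in A_i}v_a^d-\sum_{a:\,j(a)=i}v_a^d=x_i^d,\qquad d\in D,\ i\in N^d.
\end{equation}
The vector $v$ of total flows is given by $v_a=\sum_d v_a^d$.

The unsaturated total flows form a convex, relatively open set $U\subseteq\mathbb R_+^A$. We call $\bv\in P$ \textit{feasible} if $v\in U$. Each arc has a differentiable travel time $t_a:U\to[0,\infty)$. Each line has a continuous effective frequency $f_a:U\to(0,\infty)$, differentiable wherever $v_a>0$. Derivatives are taken relative to $\mathbb R^A_+$, and $\partial_a$ means $\partial/\partial v_a$. The \textit{headway} of a line is $g_a=1/f_a$, and we put $g_a=0$ for $a\notin L$. We write
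\[
q_a^d=v_a^d\,g_a(v),\qquad q_a(v)=v_a\,g_a(v),\qquad \alpha_i^d=\max_{a\in A_i^d}q_a^d .
\]

A strategy for destination $d$ at a stop $i$ is a nonempty set $s\subseteq A_i^d$. Its expected wait is $W_s=1/\sum_{b\in s}f_b(v)$, and it leads to line $a\in s$ with probability $\pi_a^s=f_a(v)W_s$. At a junction, a strategy is a single arc $s=\{a\}\subseteq A_i^d$, with $W_s=0$ and $\pi_a^s=1$. An \textit{assignment} $(h,\bv)$ consists of a feasible $\bv$ and strategy flows $h_s^d\ge0$ such that
\begin{equation}\label{eq:hv}
v_a^d=\sum_{s\ni a}h_s^d\,\pi_a^s,\qquad d\in D,\ a\in A^d.
\end{equation}

\begin{definition}
An assignment is a \emph{social optimum} if it minimises the social cost
\[
SC(h,\bv)=\sum_{a}t_a(v)v_a+\sum_{d,s}h_s^dW_s .
\]
\end{definition}

To define equilibria we use \textit{labels} $\lambda_i^d\in\mathbb R$ for $i\in N^d$, always with $\lambda_d^d=0$. We also allow a \textit{surcharge} $p_a$ on each arc, measured in units of time and common to all destinations. The expected remaining cost of strategy $s$ is
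\[
T_s^d=W_s+\sum_{a\in s}\pi_a^s\bigl(t_a(v)+p_a+\lambda^d_{j(a)}\bigr).
\]

\begin{definition}
An assignment is an \emph{equilibrium under $p$} if there are labels such that, for all $d$ and $i\in N^d$, the minimum of $T_s^d$ over the strategies at $i$ equals $\lambda_i^d$ and is attained whenever $h_s^d>0$. A \emph{Wardrop equilibrium} is an equilibrium under $p=0$.
\end{definition}

The following parameter governs both the characterisation and the price of anarchy.

\begin{definition}
Let $D_i=\{d:i\in N^d\}$. The \emph{overlap} of the network is the least integer $m\ge1$ such that $\min\{|A_i|,|D_i|\}\le m$ at every stop $i$.
\end{definition}

In particular, every network with one destination has overlap $1$.

Two known facts allow us to work with arc flows. The first is \cite[Theorem 3.1]{ODL} applied at each stop, together with its equality case. The second is a form of the equilibrium conditions of \cite{CC,CCF}. We include short proofs.

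\begin{lemma}\label{lem:tight}
For feasible $\bv$, the least social cost of an assignment $(h,\bv)$ is
\[
C(\bv)=\sum_a t_a(v)v_a+\sum_{d}\sum_{i\in N^d}\alpha_i^d .
\]
It is attained exactly when, for each $d$ and each stop $i\in N^d$, every strategy at $i$ with $h_s^d>0$ contains all lines $a\in A_i^d$ with $q_a^d=\alpha_i^d$. We then call $h$ \emph{tight}.
\end{lemma}

\begin{proof}
At a junction, $h$ is determined by $\bv$. At a stop, \eqref{eq:hv} reads $q_a^d=\sum_{s\ni a}h_s^dW_s$. Hence the total wait $\sum_sh_s^dW_s$ at that stop is at least $\alpha_i^d$, with equality exactly in the stated case. To attain it, number the lines of $A_i^d$ so that $q_1^d\ge\dots\ge q_n^d$, put $q_{n+1}^d=0$, and use only the strategy flows
\begin{equation}\label{eq:h}
h^d_{\{1,\dots,k\}}=(q_k^d-q_{k+1}^d)\sum_{b\le k}f_b(v),\qquad k=1,\dots,n.
\end{equation}
These satisfy \eqref{eq:hv} and have total wait $q_1^d$.
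\end{proof}

Given labels and surcharges, define the \textit{saving} of an arc $a\in A^d$ by
\[
\sigma_a^d=\lambda^d_{i(a)}-\lambda^d_{j(a)}-t_a(v)-p_a .
\]

\begin{lemma}\label{lem:eq}
An assignment is an equilibrium under $p$ with labels $\lambda$ if and only if $h$ is tight and the following hold for all $d$, $i\in N^d$ and $a\in A_i^d$:
\begin{gather}
\sum_{b\in A_i^d}(\sigma_b^d)_+f_b(v)=1\ \text{ at stops},\qquad
\max_{b\in A_i^d}\sigma_b^d=0\ \text{ at junctions},\tag{S1}\label{S1}\\
v_a^d=0\ \text{ if }\sigma_a^d<0,\qquad
v_a^d=\alpha_i^df_a(v)\ \text{ if }\sigma_a^d>0.\tag{S2}\label{S2}
\end{gather}
\end{lemma}

\begin{proof}
At a junction, $T^d_{\{a\}}-\lambda_i^d=-\sigma_a^d$ and the claim is immediate. At a stop,
\[
T_s^d-\lambda_i^d=W_s\Bigl(1-\sum_{a\in s}\sigma_a^df_a(v)\Bigr),
\]
so $\lambda_i^d=\min_sT_s^d$ is equivalent to \eqref{S1}. The minimising strategies are then those containing every line of positive saving and no line of negative saving. Suppose only these are used. Lines of negative saving then carry no flow towards $d$. Lines of positive saving, of which there is at least one, satisfy $q_a^d=\sum_sh_s^dW_s\ge\alpha_i^d$. This gives \eqref{S2} and tightness. Conversely, \eqref{S2} and tightness force every used strategy to have the stated form.
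\end{proof}

We will also use the following consequence of \eqref{eq:cons}, valid for all labels:
\begin{equation}\label{eq:tel}
\sum_d\sum_{a\in A^d}\bigl(\lambda^d_{i(a)}-\lambda^d_{j(a)}\bigr)u_a^d=\sum_d\sum_{i\in N^d}x_i^d\lambda_i^d\qquad\text{for every }\bu\in P.
\end{equation}

\section{Existence and characterisation of social optimum}\label{sec:SO}

By Lemma \ref{lem:tight}, an assignment is a social optimum exactly when $h$ is tight and $\bv$ minimises $C$ over the feasible flows. We first check that a minimiser exists.

\begin{proposition}\label{prop:exist}
Suppose that a feasible flow exists and that every directed cycle contains an arc whose travel time is bounded below by some $t_0>0$. Suppose also that $\max_{a\in L}q_a\to\infty$ along every sequence of feasible flows with an infeasible limit. Then a social optimum exists.
\end{proposition}

\begin{proof}
A flow with $C(\bv)\le c$ decomposes into simple paths, which carry the demand, and simple cycles, which carry at most $c/t_0$ in total. Thus the sublevel sets of $C$ are bounded. They are closed because $C$ is continuous and $q_a=\sum_dq_a^d\le C$.
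\end{proof}

We will describe the optimum by \eqref{S1}, \eqref{S2} and an equation for the surcharges:
\begin{equation}
p_a=\sum_{b\in A}v_b\,\partial_at_b(v)-\sum_{d}\ \sum_{b\in L:\,v_b^d>0}\sigma_b^d\,v_b^d\,\frac{\partial_af_b(v)}{f_b(v)},\qquad a\in A.\tag{S3}\label{S3}
\end{equation}
The first sum is the classical marginal cost toll (\cite{BMW}). The second prices the relative loss of frequency of each line at the total saving of the passengers who board it.

\begin{proposition}\label{prop:nec}
If $\bv$ is a local minimiser of $C$ over the feasible flows, there are labels and surcharges satisfying \eqref{S1}--\eqref{S3}.
\end{proposition}

\begin{proof}
\textit{Linearisation.} For $b\in L\cap A^d$, the function $\bu\mapsto u_b^dg_b(u)$ has at $\bv$ the first-order approximation
\[
\ell_b^d(\bu)=u_b^d\,g_b(v)+v_b^d\,\nabla g_b(v)\cdot(u-v).
\]
Here and below, terms with a factor $v_b^d=0$ are omitted. In that case the approximation needs only the continuity of $g_b$. Put $c_a=t_a(v)+\sum_bv_b\partial_at_b(v)$ and
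\[
\widetilde C(\bu)=\sum_ac_au_a+\sum_d\ \sum_{\text{stops }i\in N^d}\ \max_{b\in A_i^d}\ell_b^d(\bu).
\]
Then $\widetilde C$ is convex and $C(\bu)-C(\bv)=\widetilde C(\bu)-\widetilde C(\bv)+o(\|\bu-\bv\|)$. If some $\bu\in P$ had $\widetilde C(\bu)<\widetilde C(\bv)$, every sufficiently short step from $\bv$ towards $\bu$ would be feasible and would decrease $C$. Therefore $(\bv,\alpha)$ solves the linear programme
\[
\min_{\bu\in P,\ \omega}\ \sum_ac_au_a+\sum_{d,i}\omega_i^d
\qquad\text{s.t.}\quad \ell_b^d(\bu)\le\omega^d_{i(b)},\quad d\in D,\ b\in L\cap A^d,
\]
which has a free variable $\omega_i^d$ for each stop $i\in N^d$.

\textit{Multipliers.} Let $\theta_b^d\ge0$ be optimal multipliers for the inequalities and $\lambda_i^d$ those for \eqref{eq:cons}. Put $\theta_a^d=0$ for $a\notin L$, and define
\[
p_a=c_a-t_a(v)+\sum_{d,b}\theta_b^dv_b^d\,\partial_ag_b(v).
\]
Dual feasibility and complementary slackness give
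\begin{gather}
\sum_{b\in A_i^d}\theta_b^d=1\ \text{ at stops},\qquad \theta_b^d>0\ \Rightarrow\ q_b^d=\alpha^d_{i(b)},\label{eq:d1}\\
\sigma_a^d\le\theta_a^dg_a(v),\quad\text{with equality if }v_a^d>0.\label{eq:d2}
\end{gather}
In particular $\theta_b^d=\sigma_b^df_b(v)$ on lines with $v_b^d>0$. Since $f_b\,\partial_ag_b=-\partial_af_b/f_b$, this proves \eqref{S3}.

Fix $d$. Call $i\in N^d$ \textit{busy} if some flow towards $d$ leaves it, and \textit{idle} otherwise. At a busy junction, \eqref{eq:d2} gives \eqref{S1} and \eqref{S2}. At a busy stop we have $\alpha_i^d>0$, so a line with $v_a^d=0$ has $\theta_a^d=0$ and $\sigma_a^d\le0$. Hence $\theta_a^d=(\sigma_a^d)_+f_a(v)$ for all $a\in A_i^d$, and \eqref{S1} and \eqref{S2} follow from \eqref{eq:d1} and \eqref{eq:d2}.

\textit{Idle nodes.} At these nodes, \eqref{S1} holds with $\le$ in place of $=$, and \eqref{S2} is trivial. Consider all ways of raising the idle labels that preserve these inequalities. They form a nonempty closed set. This set is bounded, because the inequalities imply $\lambda_i^d\le\lambda^d_{j(a)}+t_a+p_a+g_a$ for idle $i$ and $a\in A_i^d$, and every idle node has a path to $d$. Choose a point of the set with the largest sum of labels. Raising one label does not increase the savings on arcs leaving other nodes, so maximality forces equality in \eqref{S1} at every idle node.

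An arc with $v_a^d>0$ has no idle endpoint, so its saving is unchanged. Every other arc leaving a busy node had a nonpositive saving, which has not increased. Thus \eqref{S3} and the conditions at busy nodes remain valid.
\end{proof}

For the converse we use the following convexity condition:
\begin{equation}
\text{the functions }\textstyle\sum_av_at_a(v)\text{ and }q_a(v),\ a\in L,\text{ are convex on }U.\tag{C}\label{C}
\end{equation}
Appendix \ref{app:f} shows that $q_a$ is convex for the frequencies of \cite{CCF}, jointly in the boarding flow and the on-board load.

\begin{proposition}\label{prop:suf}
Suppose that the overlap is $1$ and \eqref{C} holds. If a feasible $\bv$ satisfies \eqref{S1}--\eqref{S3} for some $\lambda$ and $p$, then it minimises $C$.
\end{proposition}

\begin{proof}
For a line $a$, the number $(\sigma_a^d)_+f_a(v)$ is the same for all $d$ with $a\in A^d$. Indeed, either there is at most one such $d$, or $a$ is the only line at its stop and the number is $1$ by \eqref{S1}. Call it $\theta_a$, and put $\theta_a=0$ on all remaining arcs. The function
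\[
\Lambda(u)=\sum_au_at_a(u)+\sum_{a\in L}\theta_aq_a(u)
\]
is convex. By \eqref{S1}, the weights $\theta_a$ sum to $1$ over $A_i^d$ at each stop $i\in N^d$. Hence $\Lambda(u)\le C(\bu)$ for every feasible $\bu$, and \eqref{S2} gives $\Lambda(v)=C(\bv)$.

Condition \eqref{S2} also gives $\theta_bv_b=f_b(v)\sum_d\sigma_b^dv_b^d$ for each line $b$. Together with \eqref{S3}, this shows that for $a\in A^d$
\[
\partial_a\Lambda(v)=t_a(v)+p_a+(\sigma_a^d)_+=\lambda^d_{i(a)}-\lambda^d_{j(a)}+(-\sigma_a^d)_+ .
\]
Using convexity, \eqref{eq:tel} and \eqref{S2}, we conclude that
\[
C(\bu)-C(\bv)\ge\nabla\Lambda(v)\cdot(u-v)=\sum_d\sum_{a\in A^d}(-\sigma_a^d)_+\,u_a^d\ge0.\qedhere
\]
\end{proof}

Combining the last two propositions with Lemmas \ref{lem:tight} and \ref{lem:eq}, we obtain our characterisation.

\begin{theorem}\label{thm:main}
Let $(h,\bv)$ be an assignment in a general transit network.
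\begin{enumerate}
\item[(a)] If it is a social optimum, then $h$ is tight and \eqref{S1}--\eqref{S3} hold for some labels $\lambda$ and surcharges $p$. In particular, it is an equilibrium under $p$.
\item[(b)] If \eqref{C} holds and there is one destination, or more generally the overlap is $1$, these conditions are also sufficient.
\end{enumerate}
\end{theorem}

If the travel times are nondecreasing and the frequencies nonincreasing in each flow, then \eqref{S2} and \eqref{S3} give $p\ge0$. So the optimum is supported by nonnegative charges that depend on neither the destination nor the strategy of a passenger.

For frequencies of the kind used in \cite{ODL}, the surcharges can be eliminated. Suppose that the times $t_a$ are constant, that $U=\{v\ge0:v_a<\bar v_a\text{ for }a\in L\}$, and that $f_a$ is a nonincreasing function of $v_a$ alone, tending to $0$ at $\bar v_a$ if $\bar v_a<\infty$. Then $q_a$ is an increasing bijection from $[0,\bar v_a)$ to $[0,\infty)$ with $q_a'\ge g_a>0$. Its inverse $w_a$ is differentiable, and \eqref{C} says that every $w_a$ is concave.

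\begin{corollary}\label{cor:w}
In this setting, let there be one destination $d$, and delete all arcs outside $A^d$. If $v$ minimises $C$, there are numbers $\lambda_i$, with $\lambda_d=0$, and $\alpha_i\ge0$ such that, for $i\in N^d$,
\begin{equation}\label{eq:bell}
\begin{aligned}
&\textstyle\sum_{a\in A_i}(\lambda_i-\lambda_{j(a)}-t_a)_+\,w_a'(\alpha_i)=1&&\text{at stops},\\
&\lambda_i=\textstyle\min_{a\in A_i}(t_a+\lambda_{j(a)})&&\text{at junctions}.
\end{aligned}
\end{equation}
Moreover, only minimising arcs carry flow out of a junction, and the lines at a stop $i$ satisfy
\begin{equation}\label{eq:thr}
\begin{cases}
v_a=0&\text{if }t_a+\lambda_{j(a)}>\lambda_i,\\
v_a=w_a(\alpha_i)&\text{if }t_a+\lambda_{j(a)}<\lambda_i,\\
0\le v_a\le w_a(\alpha_i)&\text{if }t_a+\lambda_{j(a)}=\lambda_i.
\end{cases}
\end{equation}
If all $w_a$ are concave, every feasible flow with these properties minimises $C$.
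\end{corollary}

\begin{proof}
Put $\delta_a=\lambda_{i(a)}-\lambda_{j(a)}-t_a=\sigma_a+p_a$. For $a\notin L$, \eqref{S3} says that $p_a=0$. For a line it says that $p_a=\sigma_a(f_aq_a'-1)$, also when $v_a=0$, since $q_a'(0)=g_a(0)$. Equivalently,
\[
\sigma_af_a(v_a)=\delta_a/q_a'(v_a).
\]
Thus the labels determine $p$, and $\sigma_a$ has the sign of $\delta_a$. When $\delta_a>0$, both \eqref{S2} and \eqref{eq:thr} state that $v_a=w_a(\alpha_i)$, and then $1/q_a'(v_a)=w_a'(\alpha_i)$. This turns \eqref{S1} into \eqref{eq:bell} and conversely. In the converse direction, \eqref{eq:bell} provides a line with $\delta_a>0$ at each stop, so \eqref{eq:thr} does imply $\alpha_i=\max_{a\in A_i}q_a(v_a)$. Theorem \ref{thm:main} now applies.
\end{proof}

With two nodes and demand $x$, equation \eqref{eq:bell} defines the function $\bar\lambda(\alpha)$ of \cite{ODL}, and \eqref{eq:thr} is the formula of their Theorem 3.3. Strict concavity and second derivatives are therefore not needed for that formula. Even without concavity, the optima are exactly the feasible flows of the form \eqref{eq:thr} whose cost
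\[
\alpha+\bar\lambda(\alpha)x-\sum_a(\bar\lambda(\alpha)-t_a)_+w_a(\alpha)
\]
is smallest.

Optimal strategy flows can always be recovered from \eqref{eq:h}. They are unique at a stop where at most one line has $0<q_a^d<\alpha_i^d$, since tightness then leaves at most two strategies and \eqref{eq:hv} determines their flows. This covers the two-node problem with distinct travel times.

\section{Limits of the characterisation}\label{sec:hard}

We now show that neither hypothesis of Theorem \ref{thm:main}(b) can be omitted. Case (ii) below is in line with the known hardness of concave-cost flows (\cite{GP}). In case (i), every $w_a(\alpha)=(\sqrt{1+4\alpha}-1)/2$ is smooth and strictly concave, so the difficulty is caused by the second destination.

\begin{theorem}\label{thm:hard}
Computing the optimal social cost is NP-hard, and deciding whether a given rational feasible flow minimises $C$ is coNP-hard. Both statements hold for acyclic networks with constant travel times in each of the following cases:
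\begin{enumerate}
\item[(i)] there are two destinations and two lines per stop, and $f_a=1/(1+v_a)$ for every line;
\item[(ii)] there is one destination and one line per stop, and $f_a=f(v_a)$ for a certain fixed smooth function with $f'<0$ and $f(\infty)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi(y)=36+10y+y(3-y)/3$. In each case we build a block with some internal demand and an entry stop. It will have the following property: if an additional flow $y\in[0,3]$ towards $d$ enters the stop, the cost incurred in the block is at least $\phi(y)$, and equality is attainable for $y=0$ and $y=3$. Destinations have no outgoing arcs, and unspecified travel times are zero.

\textit{The block for (i).} The entry stop has demand $5$ towards $d$. One of its lines goes to $d$. The other goes to a junction, which has an arc to the second destination $d'$ and an arc of time $9$ to $d$. Another junction has demand $2$ towards $d'$, an arc to the stop, and an arc of time $5$ to $d'$. Let $\xi$ and $\zeta$ be the flows on the second line towards $d'$ and $d$, respectively. The cost in the block is
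\[
5(2-\xi)+9\zeta+\xi(1+\xi+\zeta)+\max\bigl\{\zeta(1+\xi+\zeta),\ (5+y-\zeta)(6+y-\zeta)\bigr\}.
\]
Replacing the maximum by its second entry and expanding, we get the lower bound
\[
\phi(y)+X^2+XZ+Z^2\ge\phi(y),\qquad X=\xi-2+\tfrac23y,\quad Z=\zeta-\tfrac43y .
\]
The choices $(y,\xi,\zeta)=(0,2,0)$ and $(3,0,4)$ cost $36=\phi(0)$ and $66=\phi(3)$.

\textit{The block for (ii).} The entry stop has demand $5$ and one line to $d$. On $[5,8]$ its headway is
\[
g(v)=\frac{\phi(v-5)}{v}=\frac13\Bigl(43-v-\frac{82}{v}\Bigr).
\]
Both $g$ and $g'$ are positive there. Extend $g$ to a smooth, positive, unbounded function on $[0,\infty)$ with $g'>0$. The cost in the block is exactly $\phi(y)$.

\textit{The reduction.} Let $H$ be a graph with $n$ vertices, and put $\delta=3/n$ and $\varepsilon=\delta/6$. Take one block for each vertex, with the destinations shared among all blocks. For each edge, add a junction with demand $\delta$ towards $d$ and arcs to the entry stops of its two endpoints. For each vertex $k$, add a junction with demand $3-\delta\deg k$ towards $d$ and an arc to the entry stop of $k$. Give every added junction an arc of time $10+\varepsilon$ to $d$, and let $x$ be the total demand of these junctions.

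The flows $y_k$ entering the blocks satisfy $0\le y_k\le3$, and $y_k+y_l\le6-\delta$ for each edge $kl$. With $K=36n+(10+\varepsilon)x$, every feasible flow satisfies
\begin{equation}\label{eq:red}
C(\bv)\ge K+\sum_ky_k\Bigl(\frac{3-y_k}{3}-\varepsilon\Bigr).
\end{equation}
Each summand is at least $-3\varepsilon$, and it is nonnegative unless $y_k>3-\delta/2$. The vertices with $y_k>3-\delta/2$ form an independent set. Conversely, for each independent set $I$, we can take $y_k=3$ on $I$ and $y_k=0$ elsewhere, obtaining a rational flow $\bv_I$ of cost $K-3\varepsilon|I|$. Hence the optimal cost is $K-3\varepsilon\iota$, where $\iota$ is the independence number of $H$. Furthermore, $\bv_I$ is optimal exactly when $|I|=\iota$.

Deciding whether a graph has an independent set of a given size $k\ge2$ is NP-complete (\cite{Karp}), which proves the first assertion. For the second, add $k-1$ pairwise nonadjacent vertices, each joined to all the original ones. They form a maximum independent set exactly when the original graph has no independent set of size $k$.
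\end{proof}

Unless $\mathrm{NP}=\mathrm{coNP}$, optimality in these two cases cannot be characterised by certificates of polynomial size that are checkable in polynomial time. The insufficiency of \eqref{S1}--\eqref{S3} is unconditional. Indeed, $\bv_\emptyset$ is a local minimiser by \eqref{eq:red}, so it satisfies these conditions by Proposition \ref{prop:nec}, yet it is not optimal.

\section{Price of anarchy}\label{sec:poa}

In this section, travel times are constant and each headway depends only on the flow of its own line. Let $\mathcal G$ be a nonempty class of continuous nondecreasing headways $g:[0,\bar v_g)\to(0,\infty)$, closed under multiplication by positive constants. A flow is feasible when every line is below its saturation flow.

Since headways may blow up at saturation, we also fix a load factor $\rho\in(0,1]$. A flow $v\in[0,\bar v_g)$ on a line is \textit{admissible} if $v\le\rho\bar v_g$. This is no restriction when $\rho=1$ or $\bar v_g=\infty$. Write $WSC$ for the social cost of a Wardrop equilibrium and $OSC$ for the infimum of $C$ over all feasible flows. Define $PoA_m$ as the supremum of $WSC/OSC$ over all instances with overlap at most $m$, headways in $\mathcal G$ and $OSC>0$, and over all their Wardrop equilibria with admissible line flows.

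The answer depends on how much a headway can fall when its flow is multiplied by $r$. For $r\ge0$, put
\[
\gamma(r)=\inf\Bigl\{\frac{g(\min\{r,1\}\,v)}{g(v)}:\ g\in\mathcal G,\ v>0\text{ admissible}\Bigr\},\qquad \Gamma(r)=r\gamma(r).
\]
Let $\breve\Gamma$ be the largest convex function on $[0,\infty)$ that lies below $\Gamma$. Note that $0\le\breve\Gamma(r)\le\Gamma(r)\le r$.

Our upper bound adapts the variational and smoothness arguments used for road traffic (\cite{CSS,Smooth}). The additional step is to charge the waiting at each stop to at most $m$ of its lines.

\begin{proposition}\label{prop:up}
Suppose the overlap is at most $m$, and let $(h,\bv)$ be a Wardrop equilibrium with admissible line flows. Then $C(\bu)\ge m\breve\Gamma(1/m)\,WSC$ for every feasible $\bu$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:eq}, $WSC=C(\bv)$, and \eqref{S1} and \eqref{S2} hold with $p=0$. From \eqref{eq:tel} and \eqref{S1},
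\begin{equation}\label{eq:vi}
\sum_{d,i}x_i^d\lambda_i^d=\sum_at_au_a+\sum_{d,a}\sigma_a^du_a^d\le\sum_at_au_a+\sum_{d,i}\max_{a\in A_i^d}u_a^dg_a(v_a).
\end{equation}
Equality holds for $\bu=\bv$ by \eqref{S2}, so the left side equals $C(\bv)$.

Let $r\mapsto\kappa r-\eta$ be a supporting line of $\breve\Gamma$ at $1/m$. The bounds on $\breve\Gamma$ imply $\eta\ge0$ and $0\le\kappa\le1$. For every line $a$ and every $y$ in the domain of $g_a$,
\begin{equation}\label{eq:sm}
\kappa\,y\,g_a(v_a)\le y\,g_a(y)+\eta\,v_ag_a(v_a).
\end{equation}
For $v_a>0$ this follows from $yg_a(y)\ge\Gamma(y/v_a)\,v_ag_a(v_a)$. For $v_a=0$ it follows from monotonicity.

Fix a stop $i$. For each $d\in D_i$, choose a line $a(d)$ attaining the maximum in \eqref{eq:vi}. The set $B$ of chosen lines has at most $\min\{|A_i|,|D_i|\}\le m$ elements. For $a\in B$, put $y_a=\sum_{d:\,a(d)=a}u_a^d\le u_a$. The stop contributes $\sum_{a\in B}y_ag_a(v_a)$ to the last sum in \eqref{eq:vi}. We also have
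\begin{align*}
\sum_{a\in B}y_ag_a(y_a)&\le\sum_du^d_{a(d)}\,g_{a(d)}(u_{a(d)})\le\sum_d\alpha_i^d(\bu),\\
\sum_{a\in B}v_ag_a(v_a)&=\sum_{a\in B}\sum_dv_a^dg_a(v_a)\le m\sum_d\alpha_i^d(\bv).
\end{align*}
Multiply \eqref{eq:vi} by $\kappa$ and apply \eqref{eq:sm} to each $y_a$ at each stop. This yields $\kappa C(\bv)\le C(\bu)+m\eta\,C(\bv)$. Finally, $\kappa-m\eta=m\breve\Gamma(1/m)$.
\end{proof}

For the matching lower bound, we build a network in which selfish passengers board the first bus that comes, even when it only takes them to another stop.

\begin{proposition}\label{prop:low}
There are acyclic networks with $m$ destinations, $m$ lines per stop and headways in $\mathcal G$, having Wardrop equilibria with admissible line flows, for which $OSC/WSC$ comes arbitrarily close to $m\breve\Gamma(1/m)$.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. Consider triples $(g,v,r)$ with $g\in\mathcal G$, $v>0$ admissible, $g(v)=1$ and $r\ge0$. To each we attach the number $e=r\,g(\min\{r,1\}v)$. Since $\mathcal G$ is closed under scaling, the infimum of $e$ for a given $r$ is $\Gamma(r)$. Also, $\breve\Gamma(1/m)$ is the infimum of $\sum_k\omega_k\Gamma(r_k)$ over finite convex combinations with $\sum_k\omega_kr_k=1/m$.

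Take a nearly optimal combination and nearly optimal triples. Repeat each triple so that its copies' share of the sum of all the $v$'s approximates its weight $\omega_k$. We obtain a finite list $(g_k,v_k,r_k)$ such that, with $V=\sum_kv_k$,
\begin{equation}\label{eq:E}
E:=\sum_kv_ke_k+\Bigl(\frac Vm-\sum_kr_kv_k\Bigr)_+\le V\bigl(\breve\Gamma(1/m)+\varepsilon\bigr).
\end{equation}

\textit{The network.} Take $m$ destinations and junctions $o_1,\dots,o_{M+1}$, each with a walking arc of time $1$ to every destination. All other travel times are zero. For $\ell\le M$, layer $\ell$ has a junction $c_{\ell d}$ for each destination $d$, with arcs to $d$ and to $o_{\ell+1}$. It also has one stop for each $k$, entered from $o_\ell$. This stop has $m$ lines with headway $g_k$, one to each $c_{\ell d}$. The demand towards each destination is $V$ at $o_1$ and $V/m$ at each of $o_2,\dots,o_M$.

\textit{An equilibrium.} In each layer, send $v_k$ passengers per destination to stop $k$, and let them use the strategy containing all $m$ lines. Each line then carries $v_k/m$ per destination and $v_k$ in total, so its headway is $1$. Passengers for $d$ who reach $c_{\ell d}$ finish their trip. The other $V-V/m$ continue to $o_{\ell+1}$, where the new demand restores the total to $V$. Those who reach $o_{M+1}$ walk.

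For destination $d$, give label $0$ to the nodes $c_{\ell d}$ and label $1$ to the rest of $N^d$. The lines to $c_{\ell d}$ have saving $1$. The arcs from $c_{\ell d}$ to $o_{\ell+1}$ have saving $-1$ and carry no flow towards $d$. All other savings are $0$. By Lemma \ref{lem:eq} this is a Wardrop equilibrium. Every origin has label $1$, so $WSC$ equals the total demand $(M+m-1)V$.

\textit{A cheaper assignment.} Choose $y_k\in[0,r_kv_k]$ with $\sum_ky_k=\min\{V/m,\sum_kr_kv_k\}$. For each $\ell\le M$ and each $d$, consider $V/m$ passengers starting at $o_\ell$, and form groups of sizes $y_k$ among them. From group $k$, send $\min\{y_k,v_k\}$ passengers to stop $k$ to wait only for the line to $c_{\ell d}$. Everyone else walks, including the extra demand at $o_1$.

If $r_k\le1$, group $k$ pays $y_kg_k(y_k)\le v_ke_k$. If $r_k>1$, each member pays at most $1$, so the group pays at most $r_kv_k=v_ke_k$. Hence $OSC\le mME+(m-1)V$. By \eqref{eq:E},
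\[
\limsup_{M\to\infty}\frac{OSC}{WSC}\le m\bigl(\breve\Gamma(1/m)+\varepsilon\bigr),
\]
and Proposition \ref{prop:up} gives the opposite bound up to $m\varepsilon$.
\end{proof}

Together, the two propositions determine the price of anarchy.

\begin{theorem}\label{thm:poa}
For every class $\mathcal G$, load factor $\rho$ and integer $m\ge1$,
\[
PoA_m=\frac{1}{m\,\breve\Gamma(1/m)},
\]
where $1/0=\infty$. The supremum is unchanged if we allow only acyclic networks with $m$ destinations and $m$ lines per stop.
\end{theorem}

Appendix \ref{app:G} evaluates this formula in the following cases.

\begin{corollary}\label{cor:poa}
\begin{enumerate}
\item[(a)] For every class, $PoA_1=\bigl(1-\sup_{0\le r\le1}r(1-\gamma(r))\bigr)^{-1}$.
\item[(b)] Let the headways be the polynomials of degree at most $\beta\in\{1,2,\dots\}$ with nonnegative coefficients and positive constant term. Then
\[
PoA_1=\bigl(1-\beta(\beta+1)^{-1-1/\beta}\bigr)^{-1},\qquad PoA_m=m^\beta\quad\text{for }m\ge2.
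\]
\item[(c)] Let the frequencies be $\mu(1-(v/\bar v)^\beta)$ with $\mu,\bar v>0$ and fixed $\beta>0$, and let $\rho<1$. If $m\ge3$, or if $m=2$ and $\beta\ge1$, then
\[
PoA_m=\frac{1-(\rho/m)^\beta}{1-\rho^\beta}.
\]
\end{enumerate}
\end{corollary}

The value in (a) is the road traffic value of \cite{Rough,CSS}, with headways in the role of delays. For quartic headways it is about $2.15$, whereas a second destination raises the worst case to $16$. If the overlap is unrestricted, the price of anarchy is unbounded even for affine headways.

\section{Examples}\label{sec:ex}

In both examples, every line has frequency $f_a(v_a)=12-v_a$. Thus $w_a(\alpha)=12\alpha/(1+\alpha)$ and $w_a'(\alpha)=12/(1+\alpha)^2$.

\subsection{Example with a transfer}

Consider two stops $O$ and $B$, with demands $10$ and $4$ towards a destination $d$. Line $1$ goes from $O$ to $d$ in time $1/4$. Line $2$ goes from $O$ to $B$ and line $3$ from $B$ to $d$, each in time $1/3$. The values
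\[
v=(8,2,6),\qquad(\alpha_O,\alpha_B)=(2,1),\qquad(\lambda_O,\lambda_B)=(1,\tfrac23)
\]
satisfy \eqref{eq:bell} and \eqref{eq:thr}. By Corollary \ref{cor:w} this flow is optimal, and $OSC=23/3$. Formula \eqref{eq:h} gives $h_{\{1\}}=36/5$ and $h_{\{1,2\}}=14/5$ at $O$, and the supporting surcharges are $p=(\tfrac12,0,\tfrac16)$. Without surcharges, $v=(10,0,4)$ is an equilibrium with labels $(\tfrac34,\tfrac{11}{24})$. It costs $28/3$, which is $28/23$ times the optimum.

\subsection{Example with two destinations}

Let $\rho=3/4$, so that $\gamma(r)=1/(4-3r)$ on $[0,1]$. Corollary \ref{cor:poa} gives $PoA_1=3/2$ and $PoA_2=5/2$.

Take the network of Proposition \ref{prop:low} with $m=2$, one stop per layer, $V=9$ and walking time $1/3$. At equilibrium each line carries $9$ passengers and has headway $1/3$, so $WSC=3(M+1)$. If passengers wait for their own line and the extra demand at $o_1$ walks, each line carries $9/2$ and the cost is $6M/5+3$. The ratio is $5(M+1)/(2M+5)$. It exceeds the single-destination bound already for two layers, and it tends to $5/2$.

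This inefficiency does not depend on how ties are broken. For $0<\omega<1$, multiply the headways of layer $\ell$ by $\omega^\ell$ and the walking times from $o_{M+1}$ by $\omega^{M+1}$. At the same flows, the labels of the nodes $o_\ell$ become $\lambda_\ell=\omega^\ell/6+\lambda_{\ell+1}/2$, with $\lambda_{M+1}=\omega^{M+1}/3$. By backward induction, $\lambda_{\ell+1}<\lambda_\ell<\omega^\ell/3$ for $\ell\le M$. So entering the stop and accepting both lines is the unique best choice in every layer. Both costs tend to their previous values as $\omega\to1$.

\section{Conclusions}

The threshold description of the social optimum found in \cite{ODL} extends to general transit networks once each line is evaluated together with the label of the node it reaches. The resulting conditions are always necessary, and they provide optimal strategy flows and supporting surcharges. Under convexity, the overlap separates two regimes. With overlap $1$ the conditions are sufficient, and the price of anarchy is that of road traffic. With overlap $2$, recognising an optimum is already coNP-hard, and for polynomial headways the price of anarchy grows as a power of the overlap.

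The characterisation allows frequencies that depend on the on-board load, but Theorem \ref{thm:poa} does not. Finding the exact price of anarchy for such frequencies remains open.

\appendix

\section{Properties of $f_a$}\label{app:f}

Represent each bus route by a chain of arcs, with a boarding line $a_k$ at its $k$th call. Let $\bar v_a$ be the capacity of the route of line $a$. Let $z_a(v)$ be the flow of passengers who stay on board at that call; it is zero at the first call and is the flow of an arc at later calls. No trip starts on board, so flow conservation gives $z_{a_{k+1}}\le z_{a_k}+v_{a_k}$. Put
\[
U=\{v\ge0:v_a+z_a(v)<\bar v_a\text{ for all }a\in L\},\qquad
f_a(v)=\varphi_a\Bigl(\frac{v_a}{\bar v_a-z_a(v)}\Bigr),
\]
where $\varphi_a:[0,1)\to(0,\infty)$ is continuous, differentiable on $(0,1)$, and tends to $0$ at $1$. These data satisfy the assumptions of Section \ref{sec:model}. The frequencies of \cite{CCF} correspond to $\varphi_a(y)=\mu_a(1-y^\beta)$.

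\begin{proposition}
These frequencies satisfy the last hypothesis of Proposition \ref{prop:exist}. If $\chi_a(y)=y/\varphi_a(y)$ is convex, then $q_a$ is convex on $U$. This holds for $\varphi_a(y)=\mu_a(1-y^\beta)$ and every $\beta>0$.
\end{proposition}

\begin{proof}
Write $R_a=\bar v_a-z_a(v)$, so that $q_a(v)=R_a\,\chi_a(v_a/R_a)$. Suppose that feasible flows converge to an infeasible one. Choose a route that is saturated in the limit, and let $a$ be its first boarding line with $v_a+z_a=\bar v_a$ there. Then $R_a$ has a positive limit and $v_a/R_a\to1$, so $q_a\to\infty$.

If $\chi_a$ is convex, so is its perspective $(y,R)\mapsto R\chi_a(y/R)$. The function $q_a$ is this perspective composed with an affine map, and is therefore convex. Finally, $y/(1-y^\beta)=\sum_{k\ge0}y^{1+k\beta}$ is a sum of convex functions on $[0,1)$.
\end{proof}

\section{Properties of $\Gamma$}\label{app:G}

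\begin{proof}[Proof of Corollary \ref{cor:poa}]
(a) Let $\eta=\sup_{0\le r\le1}(r-\Gamma(r))$. The line $r-\eta$ lies below $\Gamma$, so $\breve\Gamma(1)\ge1-\eta$. The function $\breve\Gamma(r)-r$ is convex and bounded above on $[0,\infty)$, hence nonincreasing. Thus $\breve\Gamma(1)-1\le\Gamma(r)-r$ for every $r\le1$, and $\breve\Gamma(1)=1-\eta$.

For (b) and (c) we use the following observation. Let $m\ge2$, and suppose that $\Gamma$ is convex on $[0,1]$ with $\Gamma'(1/m)\le1$. The tangent at $1/m$ lies below $\Gamma$ on $[0,1]$. Its slope is at most $1$, so it also lies below $\Gamma(r)=r$ for $r\ge1$. Hence $\breve\Gamma(1/m)=\Gamma(1/m)$ and $PoA_m=1/\gamma(1/m)$.

(b) For $r\le1$ we have $g(rv)\ge r^\beta g(v)$. The headways $\varepsilon+v^\beta$ with $\varepsilon\to0$ show that $\gamma(r)=r^\beta$. The value of $PoA_1$ follows from (a). For $m\ge2$, the function $\Gamma(r)=r^{\beta+1}$ is convex and $\Gamma'(1/m)=(\beta+1)m^{-\beta}\le1$.

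(c) Put $\tau=\rho^\beta$. For $r\le1$, the ratio $(1-y^\beta)/(1-r^\beta y^\beta)$ is nonincreasing in $y=v/\bar v$, so $\gamma(r)=(1-\tau)/(1-\tau r^\beta)$. Then $\Gamma(r)=(1-\tau)\sum_{k\ge0}\tau^kr^{1+k\beta}$ is convex on $[0,1]$. With $z=m^{-\beta}$, differentiation gives
\[
1-\Gamma'(1/m)=\frac{\tau\bigl[(1-\tau)\bigl(1-(1+\beta)z\bigr)+\tau(1-z)^2\bigr]}{(1-\tau z)^2}.
\]
This is nonnegative whenever $m^\beta\ge1+\beta$, which holds in both stated cases.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMW} M.~Beckmann, C.~B. McGuire, and C.~B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem{CCF} M.~Cepeda, R.~Cominetti, and M.~Florian. A frequency-based assignment model for congested transit networks with strict capacity constraints: characterization and computation of equilibria. \emph{Transportation Research Part B}, 40(6):437--459, 2006.

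\bibitem{CR} C.~Chriqui and P.~Robillard. Common bus lines. \emph{Transportation Science}, 9:115--121, 1975.

\bibitem{Codina} E.~Codina. A variational inequality reformulation of a congested transit assignment model by Cominetti, Correa, Cepeda, and Florian. \emph{Transportation Science}, 47(2):231--246, 2013.

\bibitem{CC} R.~Cominetti and J.~Correa. Common-lines and passenger assignment in congested transit networks. \emph{Transportation Science}, 35(3):250--267, 2001.

\bibitem{CSS} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses. Selfish routing in capacitated networks. \emph{Mathematics of Operations Research}, 29(4):961--976, 2004.

\bibitem{GP} G.~M. Guisewite and P.~M. Pardalos. Minimum concave-cost network flow problems: applications, complexity, and algorithms. \emph{Annals of Operations Research}, 25:75--99, 1990.

\bibitem{HJMS} T.~Harks, S.~J\"ager, M.~Markl, and P.~Schiewe. An equilibrium model for schedule-based transit networks with hard vehicle capacities. arXiv:2406.17153, 2024.

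\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{LCP} D.~A. Lazar, S.~Coogan, and R.~Pedarsani. Routing for traffic networks with mixed autonomy. arXiv:1809.01283, 2018.

\bibitem{ODL} V.~M. Orlando, I.~L. Degano, and P.~A. Lotito. An analysis of Wardrop equilibrium and social optimum in congested transit networks. arXiv:2405.15631, 2024.

\bibitem{Rough} T.~Roughgarden. The price of anarchy is independent of the network topology. \emph{Journal of Computer and System Sciences}, 67(2):341--364, 2003.

\bibitem{Smooth} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62(5), Article 32, 2015.

\bibitem{RT} T.~Roughgarden and \'E.~Tardos. How bad is selfish routing? \emph{Journal of the ACM}, 49(2):236--259, 2002.

\bibitem{SF} H.~Spiess and M.~Florian. Optimal strategies: a new assignment model for transit networks. \emph{Transportation Research Part B}, 23(2):83--102, 1989.

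\end{thebibliography}

\end{document}
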